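\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\,}{\hfill$\hbox{\rule{5pt}{5pt}}$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\intP}{\mathrm{int}(P)}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Domains of Convexity of the Dominant Eigenvalue of an Essentially Nonnegative Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The dominant eigenvalue of an essentially nonnegative tensor of order $m$ and dimension $n$ is known to be convex in the diagonal entries, and convex in all entries on the cone of symmetric tensors. We characterize all convex sets on which it is convex, among those that are closed under changes of the diagonal and contain a weakly irreducible tensor. The maximal ones are polyhedral cones. They partition the weakly irreducible tensors, and each carries a weighted Rayleigh principle. Their dimension is $n+1$ for a generic tensor and is at most $\binom{m+n-1}{m}$, with equality only for the symmetric cone and its row scalings. Nevertheless, large cones do not require symmetry. The weights of positive tensors are exactly the $n$-tuples of forms of a common degree with all coefficients positive, and each tuple occurs in every sufficiently large order. We also find the threshold for this phenomenon: positive tensors of order $m\ge3$ with no symmetrizable two-dimensional principal subtensor can have cones of asymptotically the same dimension as the symmetric cone if and only if $m/(n\log n)\to\infty$.
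\vspace{2mm}

{\bf Key words.} Essentially nonnegative tensor, dominant eigenvalue, joint convexity, Rayleigh quotient, symmetrizable tensor.

{\bf AMS subject classifications.} 15A18, 15A69, 15B48, 52A41

\section{Introduction}

Tensors describe interactions among more than two objects, as in hypergraphs, higher-order Markov chains and polynomial dynamical systems. A real tensor of order $m$ and dimension $n$ is an array
\[
\cA=(A_{i_1\cdots i_m}),\qquad i_1,\ldots,i_m\in[n]:=\{1,\ldots,n\},
\]
and we assume $m,n\ge2$. We use the eigenvalues introduced by Qi \cite{qi} and Lim \cite{lim}.

\begin{Definition}
A complex number $\lambda$ is an eigenvalue of $\cA$, with eigenvector $x\in\mathbb{C}^n\setminus\{0\}$, if
\[
(\cA x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^nA_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i\in[n].
\]
\end{Definition}
Only the map $x\mapsto\cA x^{m-1}$ matters here. All tensors below are therefore symmetric in their last $m-1$ indices, and dimensions of sets of tensors are counted in this space.

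The Perron--Frobenius theorem was carried over to nonnegative tensors by Chang, Pearson and Zhang \cite{cpz}, Yang and Yang \cite{yy}, and Friedland, Gaubert and Han \cite{fgh}. After a shift of the diagonal it applies to \emph{essentially nonnegative} tensors, whose off-diagonal entries are nonnegative. Such a tensor has a real eigenvalue $\lambda(\cA)$ of maximal real part, called its \emph{dominant eigenvalue} \cite{zql}. Methods for computing it are given in \cite{zql,cz}.

For matrices, Cohen \cite{cohen79,cohen} proved that the dominant eigenvalue is convex in the diagonal. Other proofs and extensions are due to Friedland \cite{fried}, Kato \cite{kato} and Nussbaum \cite{nuss}. Altenberg \cite{alt} used homogeneity to obtain convexity in a scalar multiplying the off-diagonal part, with consequences in population biology. Zhang, Qi and Luo \cite{zql} extended Cohen's theorem and Kingman's log convexity theorem \cite{king} to tensors. Friedland and Gaubert \cite{fg} later extended the Friedland--Karlin inequality and the Donsker--Varadhan formula \cite{dv}. In the converse direction, Boche and Sta\'nczak \cite{bs} showed that log convexity is necessary if a parametrization of the individual entries is to make the Perron root convex for all irreducible matrices.

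When the entries vary linearly, these works give two kinds of domains of convexity. The first is the cone of tensors $t\cA+\cD$, with $t\ge0$ and $\cD$ diagonal. The second is the cone of symmetric essentially nonnegative tensors \cite[Proposition 3.1]{zql}. Zhang, Qi and Luo remark that convexity in all entries holds only in special cases. Which cases are these, and is symmetry the only reason for convexity in many off-diagonal directions? We study these questions for sets in which the diagonal is free, as it is in both known examples.

To each weakly irreducible essentially nonnegative tensor $\cA$ we attach a tuple $w=(w_1,\ldots,w_n)$ of rational functions, its \emph{weight}, and a polyhedral cone $K(\cA)$. On this cone
\begin{equation}\label{ray}
\lambda(\cB)=\sup_{x>0}\frac{\sum_iw_i(x)\,x_i(\cB x^{m-1})_i}{\sum_iw_i(x)\,x_i^m}.
\end{equation}
We show that $K(\cA)$ is the largest convex set with free diagonal that contains $\cA$ and on which $\lambda$ is convex (Theorem \ref{thm:max}). The two known cones turn out to be the extreme cases. The first is $K(\cA)$ for generic $\cA$, and the second is, up to row scaling, the only cone of maximal dimension (Theorems \ref{thm:largest} and \ref{thm:generic}).

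There are many cones in between. Every tuple of forms of a common degree with all coefficients positive is the weight of a positive tensor in every large order, and positive tensors have no other weights, up to a common factor (Theorem \ref{thm:univ}). Our main quantitative result concerns positive tensors of order $m\ge3$ in which not even one two-dimensional principal subtensor is symmetrizable. Their cones can have $1-o(1)$ times the dimension of the symmetric cone if and only if
\[
\frac{m}{n\log n}\longrightarrow\infty
\]
(Theorem \ref{thm:threshold}). In fixed order, by contrast, a positive tensor whose cone has a fixed proportion of that dimension has a symmetrizable principal subtensor on a fixed proportion of the indices (Theorem \ref{thm:low}).

Section 2 collects known facts and defines the weight. Section 3 identifies the maximal domains of convexity, and Section 4 finds the largest and the smallest of them. Nonsymmetric cones are constructed in Section 5. The threshold is proved in Section 6, and Section 7 concludes.

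\section{Preliminaries and the weight of a tensor}

Let $\intP$ be the set of positive vectors in $\mathbb{R}^n$, let $e_i$ be the unit vectors and $\one$ the all-ones vector, and put $\partial_j=\partial/\partial x_j$ and $\ell=x_1+\cdots+x_n$. A \emph{form} is a homogeneous polynomial. The space of forms of degree $k$ in $n$ variables has dimension
\[
N(k,n)=\binom{k+n-1}{n-1},
\]
and we set $N(k,n)=0$ for $k<0$. For a tensor $\cA$ write
\[
f_i=(\cA x^{m-1})_i,\qquad F_i=x_if_i,\qquad g_i=F_i/x_i^m,
\]
with a superscript $\cA$ when needed. The constant term of the Laurent polynomial $g_i$ is $A_{i\cdots i}$. Its other monomials $x^\beta$ satisfy
\begin{equation}\label{beta}
\sum_j\beta_j=0,\qquad -(m-1)\le\beta_i<0,\qquad \beta_j\ge0\quad(j\ne i).
\end{equation}

An essentially nonnegative tensor is \emph{weakly irreducible} if the digraph with an arc $i\to j$ whenever $x_j$ occurs in $f_i$ is strongly connected. We use this term only for essentially nonnegative tensors. The principal subtensor on $U\subseteq[n]$ is denoted by $\cA[U]$. We call $\cA$ \emph{symmetrizable} if the row scaling $(c_{i_1}A_{i_1\cdots i_m})$ is symmetric for some $c\in\intP$.

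The following facts are \cite[Proposition 2 and Theorem 3]{fg}, combined with the diagonal shift of \cite[Theorem 2.4]{zql}.

\begin{Theorem}\label{thm:pf}
The function $\lambda$ is continuous on the essentially nonnegative tensors, and
\begin{equation}\label{cw}
\lambda(\cA)=\inf_{x\in\intP}\max_ig_i(x).
\end{equation}
A weakly irreducible tensor has a positive eigenvector, unique up to scaling, and its eigenvalue is $\lambda(\cA)$.
\end{Theorem}
We call this eigenvector the Perron vector.

For any tensor $\cA$, let $Q_\cA(x)$ be the matrix with entries $x_j\partial_jg_i$ in row $i$ and column $j$. It has zero row sums and does not depend on the diagonal of $\cA$. If $\cA$ is weakly irreducible and $x\in\intP$, it is the generator of an irreducible Markov chain. Its left kernel is then spanned by a positive vector, namely the vector of principal minors of order $n-1$ of $-Q_\cA(x)$. Writing $\mu_i=x_i^mw_i$, the equation $\mu^TQ_\cA(x)=0$ becomes
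\begin{equation}\label{bal}
\sum_{i=1}^nw_i\,x_j\partial_jF_i=m\,w_jF_j,\qquad j\in[n].
\end{equation}
By Euler's identity, this is equivalent to
\begin{equation}\label{bal2}
\sum_{i\ne j}x_i\,(w_i\,\partial_jf_i-w_j\,\partial_if_j)=0,\qquad j\in[n].
\end{equation}

\begin{Definition}
Let $\cA$ be weakly irreducible. A \emph{weight} of $\cA$ is a tuple $w$ of homogeneous rational functions of a common degree, finite and positive on $\intP$, that satisfies (\ref{bal}). Let $L(\cA)$ be the linear space of all real tensors that satisfy (\ref{bal}) with this same $w$. Let $K(\cA)$ be the polyhedral cone of essentially nonnegative tensors in $L(\cA)$.
\end{Definition}
The minors above show that a weight exists, may be taken polynomial, and is unique up to a common factor. Thus $L(\cA)$ is well defined, and it is found by solving a finite linear system.

\begin{Lemma}\label{lem:basic}
Let $\cA$ be weakly irreducible.
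\begin{enumerate}
\item[(i)] $K(\cA)$ contains $\cA$ and all diagonal tensors.
\item[(ii)] If $\cB\in K(\cA)$ is weakly irreducible, then $K(\cB)=K(\cA)$.
\item[(iii)] $\cA$ is symmetrizable if and only if it has a constant weight. In that case $K(\cA)$ is a row scaling of the cone of symmetric essentially nonnegative tensors, and has dimension $N(m,n)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (i) is clear, and (ii) holds because a weight of $\cA$ is also one of $\cB$. For constant $w$, (\ref{bal}) says that $m\,w_jf_j=\partial_j\sum_iw_iF_i$. This means that $(w_jf_j)_j$ is the gradient of a form of degree $m$, that is, the row-scaled tensor is symmetric.
\end{proof}

\begin{Lemma}\label{lem:pos}
A positive tensor $\cA$ has a weight consisting of forms in which every monomial of the common degree has a positive coefficient. Setting $x_j=0$ for $j\notin U$ in $(w_i)_{i\in U}$ gives a weight of $\cA[U]$. Moreover, $\dim K(\cA)=\dim L(\cA)$.
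\end{Lemma}
\begin{proof}
By (\ref{bal2}), $(x_iw_i)_i$ must be stationary for the Markov chain with rate $x_j\partial_jf_i$ from $i$ to $j$. By the matrix-tree theorem we may take
\[
x_kw_k=\sum_T\ \prod_{(i\to j)\in T}x_j\,\partial_jf_i,
\]
where $T$ runs over the spanning trees on $[n]$ directed towards $k$. Each $\partial_jf_i$ has all coefficients positive, and $\sum_T\prod_{(i\to j)\in T}x_j=x_k\ell^{n-2}$ by Cayley's formula; see \cite[Chapter 5]{stanley} for both results. This proves the first assertion. The second follows by substitution in (\ref{bal}). The third holds because all tensors near $\cA$ are positive.
\end{proof}

\section{Maximal domains of convexity of the dominant eigenvalue}

For a single tensor, (\ref{ray}) is a reparametrized Donsker--Varadhan formula; compare \cite{dv,fg}. What matters here is that one weight serves a whole cone.

\begin{Theorem}\label{thm:ray}
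Let $\cA$ be weakly irreducible with weight $w$. Then (\ref{ray}) holds for every $\cB\in K(\cA)$. In particular, $\lambda$ is convex on $K(\cA)$.
\end{Theorem}
\begin{proof}
Fix $x\in\intP$, and let $\mu$ be the probability vector proportional to $(x_i^mw_i(x))_i$. The quotient in (\ref{ray}) is $R(\cB,x)=\mu^Tg^\cB(x)$. The function $u\mapsto\mu^Tg^\cB(e^u)$ is a constant plus a nonnegative combination of exponentials, so it is convex. Its gradient at $u=\log x$ is $\mu^TQ_\cB(x)=0$. Hence
\[
R(\cB,x)\le\mu^Tg^\cB(z)\le\max_ig_i^\cB(z)\qquad\text{for all }z\in\intP,
\]
and (\ref{cw}) gives $R(\cB,x)\le\lambda(\cB)$.

For $\varepsilon>0$, let $x_\varepsilon$ be the Perron vector of $\cB+\varepsilon\cA$. Then
\[
\lambda(\cB+\varepsilon\cA)=R(\cB,x_\varepsilon)+\varepsilon R(\cA,x_\varepsilon)\le\sup_xR(\cB,x)+\varepsilon\lambda(\cA).
\]
Letting $\varepsilon\to0$ proves (\ref{ray}). A supremum of linear functions of $\cB$ is convex.
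\end{proof}

We say that a set of tensors has \emph{free diagonal} if it is closed under the addition of real diagonal tensors. For such sets Theorem \ref{thm:ray} has a strong converse.

\begin{Theorem}\label{thm:max}
Let $S$ be a convex set of essentially nonnegative tensors with free diagonal, containing a weakly irreducible tensor $\cA$. Then exactly one of the following holds.
\begin{enumerate}
\item[(i)] $S\subseteq K(\cA)$, and $\lambda$ is convex on $S$.
\item[(ii)] The Hessian of $\lambda|_S$ has a negative eigenvalue at almost every point of the relative interior of $S$.
\end{enumerate}
Thus the cones $K(\cA)$ are exactly the maximal sets $S$ of this kind on which $\lambda$ is convex, and every weakly irreducible tensor lies in exactly one of them.
\end{Theorem}
\begin{proof}
Let $S^\circ$ be the relative interior of $S$, and $V$ the linear space parallel to its affine hull. An off-diagonal entry that is positive somewhere on $S$ is positive throughout $S^\circ$. So every $\cB\in S^\circ$ is weakly irreducible. Let $x=e^u$ be its Perron vector, with $u_n=0$, and let $\mu$ be the probability vector with $\mu^TQ_\cB(x)=0$. The kernel of $Q_\cB(x)$ is $\mathbb{R}\one$, and $\one$ is not in its range. By the implicit function theorem for $g^\cB(e^u)=\lambda\one$, the quantities $u,\lambda,\mu$ are real analytic on $S^\circ$.

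We differentiate this equation along $\cB+t\cE$, where $\cE\in V$; for matrices such derivatives were studied in \cite{dn}. With $\xi=u'(0)$, the first derivative gives
\begin{equation}\label{first}
g^\cE(x)+Q_\cB(x)\xi=\lambda'\one.
\end{equation}
The second derivative, multiplied by $\mu^T$, gives
\begin{equation}\label{second}
\lambda''=2\mu^TQ_\cE(x)\xi+h(\xi),
\end{equation}
where $h$ is the Hessian quadratic form of $u\mapsto\mu^Tg^\cB(e^u)$ and does not depend on $\cE$. Both terms depend only on $\xi$ modulo $\one$.

Adding a diagonal tensor to $\cE$ keeps it in $V$ and does not change $Q_\cE$. By (\ref{first}), it lets us prescribe $\xi$ arbitrarily modulo $\one$. If $\mu^TQ_\cE(x)\ne0$, a suitable small $\xi$ makes (\ref{second}) negative. So the Hessian at $\cB$ has a negative eigenvalue unless
\begin{equation}\label{cond}
\mu^TQ_\cE(x)=0\qquad\text{for all }\cE\in V.
\end{equation}

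These are analytic equations on the connected set $S^\circ$. If they fail somewhere, they fail almost everywhere, which is (ii). Suppose they hold everywhere, and fix $\cB\in S^\circ$. Every $x\in\intP$ is the Perron vector of a tensor $\cB+\cD\in S^\circ$, namely the one with $D_{i\cdots i}=-g_i^\cB(x)$. Since $Q_{\cB+\cD}=Q_\cB$, (\ref{cond}) shows that $V\subseteq L(\cB)$. Hence $S\subseteq K(\cB)$, and $K(\cB)=K(\cA)$ by Lemma \ref{lem:basic}. Theorem \ref{thm:ray} now gives (i), which excludes (ii).
\end{proof}

If $S$ is convex with free diagonal but has no weakly irreducible member, the question reduces to smaller dimensions by the decomposition of \cite{hhq}. Indeed, considering a point of $S^\circ$ gives a partition $[n]=I\cup J$ into nonempty sets such that, throughout $S$, the $f_i$ with $i\in I$ involve only $x_I$. Replacing $x_I$ by $\varepsilon x_I$ in (\ref{cw}) shows that $\lambda(\cB)=\max\{\lambda(\cB[I]),\lambda(\cB[J])\}$. Either term can be lowered by any constant through the diagonal. So $\lambda$ is convex on $S$ if and only if both terms are, and the argument can be repeated on the two blocks.

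\section{The largest and the smallest cones}

Fix a lexicographic order on Laurent monomials, for any ordering of the variables, and let $\mathrm{lm}$ denote the largest monomial. Let $\cA$ be weakly irreducible with polynomial weight $w$, and put $\mu_i=x_i^mw_i$.

\begin{Lemma}\label{lem:lead}
Let $\cB\in L(\cA)$ be nonzero with zero diagonal. Among the indices with $g_i^\cB\ne0$, let $I$ be the set of those for which $\mathrm{lm}(\mu_ig_i^\cB)$ is largest. Then for each $i\in I$, the monomial $\mathrm{lm}(g_i^\cB)$ involves only variables indexed by $I$. In particular, $|I|\ge2$.
\end{Lemma}
\begin{proof}
Write $\mathrm{lm}(g_i^\cB)=x^{\beta^i}$. The coefficient of the largest monomial in the identities $\sum_i\mu_ix_j\partial_jg_i^\cB=0$ gives $\sum_{i\in I}c_i\beta^i=0$, with all $c_i\ne0$. By (\ref{beta}),
\[
\sum_{i\in I}|c_i|\sum_{j\ne i}\beta^i_j=\sum_{j\in I}|c_j\beta^j_j|\le\sum_{j\in I}\ \sum_{i\in I\setminus\{j\}}|c_i|\beta^i_j.
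\]
The left side is the right side plus the nonnegative terms $|c_i|\beta^i_j$ with $i\in I$ and $j\notin I$. These terms must vanish.
\end{proof}

\begin{Theorem}\label{thm:largest}
For every weakly irreducible $\cA$,
\[
n+1\le\dim K(\cA)\le\dim L(\cA)\le N(m,n).
\]
Each of the two dimensions equals $N(m,n)$ if and only if $\cA$ is symmetrizable.
\end{Theorem}
\begin{proof}
The lower bound follows from Lemma \ref{lem:basic}(i). Consider the linear map
\[
T:\ \cB\longmapsto\big(f_k^\cB(x_1,\ldots,x_k,0,\ldots,0)\big)_{k\in[n]},
\]
whose target has dimension $\sum_kN(m-1,k)=N(m,n)$. A tensor in its kernel has zero diagonal. If $\cB\in L(\cA)$ is nonzero with zero diagonal and $k=\max I$, then by Lemma \ref{lem:lead} the leading term of $f_k^\cB$ survives in $T(\cB)$. So $T$ is injective on $L(\cA)$, which proves the upper bound.

By Lemma \ref{lem:basic}(iii), it remains to show that $\dim L(\cA)=N(m,n)$ forces all ratios $w_i/w_j$ to be constant. In this case $T$ is bijective on $L(\cA)$ for every numbering of the indices. Give any two indices the numbers $1$ and $2$. For $1\le a\le m-1$, let $\cB_a\in L(\cA)$ satisfy
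\[
T(\cB_a)=(0,\ x_1^ax_2^{m-1-a},\ 0,\ldots,0).
\]
For any lexicographic order, the preceding argument applied to $\cB_a$ gives $I=\{1,2\}$ and
\[
\mathrm{lm}(g_2)=(x_1/x_2)^a,\qquad \mathrm{lm}(g_1)=(x_2/x_1)^{a'}
\]
with $1\le a'\le m-1$. Hence $\mathrm{lm}(\mu_1)/\mathrm{lm}(\mu_2)=(x_1/x_2)^{a+a'}$. The choice $a=1$ shows that this exponent is at most $m$, and $a=m-1$ shows that it is at least $m$. As the pair was arbitrary, all $w_i$ have the same leading monomial, in every lexicographic order. So $I$ consists of the indices for which $\mathrm{lm}(F_i)$ is largest.

Now use the order $x_n>\cdots>x_1$ and the tensor $\cB_{m-1}$. No monomial of any $F_i$ exceeds $x_1^{m-1}x_2$. The only smaller monomial of degree $m$ is $x_1^m$, which is absent because the diagonal is zero. Thus $F_2=x_1^{m-1}x_2$, $F_1=cF_2$ for a constant $c$, and $F_i=0$ for $i>2$. Equation (\ref{bal}) with $j=2$ reads $cw_1=(m-1)w_2$. So $w_1/w_2$ is constant, as required.
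\end{proof}

The next result says that for most tensors the convexity theorem of \cite{zql} cannot be extended in any direction other than scaling.

\begin{Theorem}\label{thm:generic}
For all weakly irreducible $\cA$ outside a proper algebraic subset of the space of tensors,
\[
K(\cA)=\{t\cA+\cD:\ t\ge0,\ \cD\text{ diagonal}\}.
\]
\end{Theorem}
\begin{proof}
With the weight given by minors, $L(\cA)$ is the kernel of a matrix whose entries are polynomials in $\cA$. It therefore suffices to find one $\cA$ for which $\dim L(\cA)$ has its least possible value $n+1$.

Take $f_i=x_{i+1}^{m-1}$, with indices modulo $n$. Since $\prod_ig_i^\cA=1$, we have $\mu_i=(x_i/x_{i+1})^{m-1}$ up to a common factor. Let $\cB$, $I$ and $\beta^i$ be as in Lemma \ref{lem:lead}. The vector $\gamma=\beta^i+(m-1)(e_i-e_{i+1})$ is the same for all $i\in I$. If $i\in I$ and $i+1\notin I$, then $i$ gives $\gamma_{i+1}=-(m-1)$, while any other member of $I$ gives $\gamma_{i+1}=0$. Hence $I=[n]$. By (\ref{beta}), $\gamma$ is nonnegative with sum zero, so $\gamma=0$. Thus $x_2^{m-1}$ occurs in $f_1^\cB$ for every nonzero $\cB\in L(\cA)$ with zero diagonal. These tensors therefore span a space of dimension one.
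\end{proof}

\section{Nonsymmetric cones}

We now prescribe the weight and look for the tensors. The following lemma generalizes the description of a symmetric tensor as a gradient.

\begin{Lemma}\label{lem:pot}
Let $w_1,\ldots,w_n$ be homogeneous rational functions of degree $d\ge0$, and $H$ one of degree $m+d$. Suppose that forms $f_i$ of degree $m-1$ satisfy
\begin{equation}\label{pot}
m\,w_jf_j+\sum_ix_if_i\,\partial_jw_i=\partial_jH,\qquad j\in[n].
\end{equation}
Then $H=\sum_iw_iF_i$, and (\ref{bal}) holds.
\end{Lemma}
\begin{proof}
Multiply (\ref{pot}) by $x_j$ and sum over $j$. Euler's identity gives $H=\sum_iw_iF_i$. Applying $x_j\partial_j$ to this equality and comparing with (\ref{pot}) gives (\ref{bal}).
\end{proof}

We solve (\ref{pot}) by making $H$ divisible by the square of a Jacobian, a device used in singularity theory to construct frontals \cite{nish}. To compare dimensions, note that for $0\le\kappa\le m$,
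\begin{equation}\label{ratio}
\frac{N(m-\kappa,n)}{N(m,n)}=\prod_{i=1}^{n-1}\Big(1-\frac{\kappa}{m+i}\Big)\ge1-\frac{\kappa n}{m}.
\end{equation}

\begin{Theorem}\label{thm:univ}
Let $w_1,\ldots,w_n$ be forms of degree $d$ with all coefficients positive. For every sufficiently large $m$ there is a positive tensor $\cA$ of order $m$ with weight $w$, and
\[
\dim K(\cA)\ge N\big(m-(2n-1)d,\,n\big).
\]
In particular, $\dim K(\cA)/N(m,n)\to1$ as $m\to\infty$. Conversely, every positive tensor has a weight of this kind.
\end{Theorem}
\begin{proof}
The converse is Lemma \ref{lem:pos}. Let $M$ be the matrix with entries $M_{ji}=w_j\delta_{ij}+x_i\partial_jw_i/m$, and let $\Delta=\det M$. As $m\to\infty$, $M$ tends coefficientwise to $\mathrm{diag}(w)$. So for large $m$, $\Delta$ is a nonzero form of degree $nd$, and $k=m-(2n-1)d$ is positive. For a form $G$ of degree $k$ put
\[
f=\mathrm{adj}(M)\,(2G\nabla\Delta+\Delta\nabla G).
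\]
This is a vector of forms of degree $m-1$, and $Mf=\nabla(\Delta^2G)$. Thus (\ref{pot}) holds with $H=m\Delta^2G$. By Lemma \ref{lem:pot}, $f$ satisfies (\ref{bal}) and determines $G$. The solutions of (\ref{bal}) therefore form a space of dimension at least $N(k,n)$.

It remains to find a positive solution. For $G=\ell^k$,
\[
f=k\ell^{k-1}\,\mathrm{adj}(M)\Big(\Delta\one+\frac2k\,\ell\,\nabla\Delta\Big).
\]
The $i$th entry of the factor following $k\ell^{k-1}$ is a form of the fixed degree $(2n-1)d$. It tends to $(w_1\cdots w_n)^2/w_i$, which has all coefficients positive. So $f$ defines a positive tensor for large $m$, and Lemma \ref{lem:pos} gives the dimension bound.
\end{proof}

\begin{Definition}
For a positive tensor $\cA$, let $s(\cA)$ be the largest dimension of a symmetrizable principal subtensor. We call $\cA$ \emph{totally nonsymmetric} if $s(\cA)=1$.
\end{Definition}
By Lemmas \ref{lem:basic} and \ref{lem:pos}, $s(\cA)=1$ means that for all $i\ne j$, the ratio $w_i/w_j$ is nonconstant on the plane spanned by $e_i$ and $e_j$. The property is thus shared by all positive tensors in $K(\cA)$. By (\ref{bal2}), it says that $\partial_jf_i$ and $\partial_if_j$ are not proportional on that plane, which is the generic case when $m\ge3$.

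\begin{Example}\rm
Let $m=n=3$ and
\begin{align*}
f_1&=c_1x_1^2+a(3x_1x_2+3x_2^2+2x_2x_3)+b(3x_1x_3+x_2x_3+x_3^2),\\
f_2&=c_2x_2^2+a(3x_1x_2+3x_1^2+2x_1x_3)+b(3x_2x_3+x_1x_3+x_3^2),\\
f_3&=c_3x_3^2+a\,x_1x_2+b(x_1^2+x_2^2+x_1x_3+x_2x_3).
\end{align*}
Put $w_1=\ell+x_1$, $w_2=\ell+x_2$ and $w_3=w_1+w_2$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, expansion gives
\[
w_i\,\partial_jf_i-w_j\,\partial_if_j=(b-a)(x_1-x_2)\,x_k,
\]
so (\ref{bal2}) holds. Hence $\lambda$ is jointly convex in $(a,b,c_1,c_2,c_3)$ for $a,b\ge0$. Every positive member of this family is totally nonsymmetric.
\end{Example}

With an economical choice of weight, total nonsymmetry costs only a logarithmic loss in the order.

\begin{Theorem}\label{thm:log}
Let $\kappa=4\lceil\log_2n\rceil+3$. For every $m\ge\kappa$ there is a totally nonsymmetric positive tensor $\cA$ of order $m$ and dimension $n$ with
\[
\dim K(\cA)\ge N(m-\kappa,n).
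\]
\end{Theorem}
\begin{proof}
Put $b=\lceil\log_2n\rceil$ and choose distinct subsets $S_1,\ldots,S_n$ of $[b]$. For small $\varepsilon>0$ set
\[
\tau=\frac{\varepsilon}{\ell}\sum_ii\,x_i,\qquad w_i=\prod_{a\in S_i}(1+a\tau),\qquad p=\prod_{a=1}^b(1+a\tau).
\]
The function $\tau$ is nonconstant on each coordinate plane, and $w_i/w_j$ is a nonconstant function of $\tau$ for $i\ne j$. So any positive tensor with this weight is totally nonsymmetric.

Write $w_i'=dw_i/d\tau$, and define
\[
\xi_i=\frac{x_i\,p\,w_i'}{w_i},\qquad \delta=mp+\sum_i\xi_i\partial_i\tau,\qquad h=p\delta.
\]
Let $G$ be a form of degree $m$ divisible by $\ell^\kappa$. Put $H=h^2G$ and
\[
T_j=2G\,\partial_jh+h\,\partial_jG,\qquad T=\sum_i\xi_iT_i,\qquad f_j=\frac{p}{m\,w_j}\,(\delta T_j-T\partial_j\tau).
\]
Then $m\,w_jf_j=\partial_jH-pT\partial_j\tau$, and
\[
\sum_ix_if_iw_i'=\frac1m\Big(\delta T-T\sum_i\xi_i\partial_i\tau\Big)=pT.
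\]
These two identities give (\ref{pot}) with $d=0$.

Each $f_j$ is a polynomial in $\varepsilon$, $x$ and $1/\ell$, homogeneous of degree $m-1$ in $x$. The orders of the poles along $\ell=0$ are bounded as follows:
\[
\begin{array}{c|ccccc}
\text{function}&p,\ p/w_j&\xi_i&\partial_j\tau&\delta&T_j\\ \hline
\text{order at most}&b&b-1&2&b+1&2b+2-\kappa
\end{array}
\]
So $f_j$ has a pole of order at most $4b+3-\kappa=0$, and it is a form.

For $\varepsilon=0$ we have $h=m$ and $f=m\nabla G$. Hence, for small $\varepsilon>0$, we have $h\ne0$, and the choice $G=\ell^m$ gives a positive tensor $\cA$. By Lemma \ref{lem:pot}, it has weight $w$, and $G\mapsto f$ is an injective linear map into $L(\cA)$. Its domain has dimension $N(m-\kappa,n)$.
\end{proof}

\section{The threshold for large nonsymmetric cones}

In this section we bound the dimension of the cone of a positive tensor from above. As in the theory of Newton--Okounkov bodies \cite{kk}, we count the possible lowest-order terms along a subspace.

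Let $\cA$ be positive, with a weight as in Lemma \ref{lem:pos}. Fix a nonempty set $U\subseteq[n]$, and put $q=|U|$ and $z=x_U$. From now on, for every $i\in[n]$, $w_i$ denotes the nonzero form in $z$ obtained by setting the other variables to zero. For $i\in U$ define
\[
y_i=z_iw_i,\qquad \theta_i=\mathrm{d}\log(z_i^mw_i).
\]
All $w_i$ have the same leading monomial, a power of one variable. The leading exponents of the $z_i^mw_i$ are therefore linearly independent. So these $q$ functions are algebraically independent, and the $\theta_i$ form a basis of the rational $1$-forms in $z$.

Let $x^\gamma$ be a monomial in the variables outside $U$, with $k=m-|\gamma|\ge0$. Let $V_\gamma$ be the space of tuples $(\psi_1,\ldots,\psi_n)$ of forms of degree $k$ in $z$ such that $z_i$ divides $\psi_i$ for $i\in U$ and, with $\Phi=\sum_{i=1}^nw_i\psi_i$,
\begin{align}
m\,w_j\psi_j&=\gamma_j\Phi&&(j\notin U),\label{out}\\
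m\,w_j\psi_j&=\sum_{i=1}^nw_i\,z_j\partial_j\psi_i&&(j\in U).\label{in}
\end{align}
Differentiating $\Phi$ and using these equations gives
\begin{equation}\label{dphi}
\mathrm{d}\Phi-\frac{\Phi}{m}\sum_{i\notin U}\gamma_i\,\mathrm{d}\log w_i=\sum_{i\in U}w_i\psi_i\,\theta_i.
\end{equation}

\begin{Lemma}\label{lem:graded}
Let $L'\subseteq L(\cA)$ consist of the tensors for which no $F_i$ involves a variable indexed by $U$.
\begin{enumerate}
\item[(i)] $\dim L(\cA)\le\sum_{\gamma}\dim V_\gamma$ and $\dim(L(\cA)/L')\le\sum_{|\gamma|<m}\dim V_\gamma$.
\item[(ii)] If $\gamma_o>0$ for an index $o$, then $\psi\mapsto\psi_o$ is injective on $V_\gamma$. In all cases $\dim V_\gamma\le N(k,q)$.
\item[(iii)] If $k=1$, then $\dim V_\gamma\le s(\cA)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) List the monomials $x^\gamma$ in order of nondecreasing degree. For a nonzero tensor in $L(\cA)$, expand the $F_i$ in the variables outside $U$. Let $x^\gamma$ be the first monomial that occurs, and let $\psi_i(z)$ be its coefficient in $F_i$. The coefficient of $x^\gamma$ in (\ref{bal}) gives (\ref{out}) and (\ref{in}). We obtain a filtration of $L(\cA)$ whose successive quotients embed in the spaces $V_\gamma$. The subspace left after all $\gamma$ with $|\gamma|<m$ is $L'$.

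(ii) If $\psi_o=0$, then (\ref{out}) gives $\Phi=0$ and $\psi_j=0$ for $j\notin U$. By (\ref{dphi}), the other $\psi_j$ vanish too. For $\gamma=0$ we have $V_0=L(\cA[U])$, and Theorem \ref{thm:largest} applies. Here $L(\cA[U])$ is understood to be $\mathbb{R}$ when $q=1$.

(iii) Choose $o$ with $\gamma_o>0$. Suppose first that $w_j/w_o$ is nonconstant for some $j$ with $\gamma_j>0$. For nonzero $\psi\in V_\gamma$, (\ref{out}) shows that the ratio of linear forms $\psi_o/\psi_j$ is a fixed nonconstant function. This determines $\psi_o$ up to a scalar, so $\dim V_\gamma\le1$.

Otherwise, write $\psi_j=c_jz_j$ for $j\in U$. Equation (\ref{in}) shows that $(m-1)c_jw_j$ is a constant multiple of $w_o$. So $c$ is supported on the set $J$ of those $j\in U$ for which $w_j/w_o$ is constant. If $J$ is nonempty, then $\cA[J]$ is symmetrizable by Lemmas \ref{lem:basic} and \ref{lem:pos}. Hence $|J|\le s(\cA)$. Summing (\ref{out}) over $j\notin U$ gives $\Phi=m\sum_{j\in U}c_jy_j$. Thus $c$ determines $\psi_o$, and hence $\psi$.
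\end{proof}

This already settles the case in which the order is small compared with the dimension.

\begin{Theorem}\label{thm:low}
Every positive tensor $\cA$ satisfies
\[
\dim K(\cA)\le3\sqrt{\frac{m\,s(\cA)}{n}}\;N(m,n).
\]
\end{Theorem}
\begin{proof}
Write $s=s(\cA)$. By Theorem \ref{thm:largest} we may assume $m\le n$. Divide $[n]$ into consecutive blocks of size $q=\lceil\sqrt{ns/m}\,\rceil$, the last possibly smaller. Apply Lemma \ref{lem:graded} with $U$ the first block. Since $L'\subseteq L(\cA[[n]\setminus U])$, we can continue with the second block, and so on. This bounds $\dim L(\cA)$ by a sum over pairs $(U,\gamma)$, where $U$ is a block and $x^\gamma$ is a monomial of degree less than $m$ in the later blocks.

Assign each monomial of degree $m$ to the pair formed by the first block that it meets and its part outside that block. A pair receives $N(k,|U|)$ monomials. If $k=1$, the block is not the last one, so the pair receives $q$ monomials and contributes at most $s$. These pairs contribute at most $(s/q)N(m,n)$ in total.

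A pair with $k\ge2$ contributes at most the number of monomials that it receives. Such monomials $x_{i_1}\cdots x_{i_m}$, with $i_1\le\cdots\le i_m$, satisfy $0\le i_2-i_1<q$. Deleting $x_{i_1}$ shows that there are at most $qN(m-1,n)\le(qm/n)N(m,n)$ of them. Therefore
\[
\frac{\dim L(\cA)}{N(m,n)}\le\frac sq+\frac{qm}{n}\le2\sqrt{\frac{ms}{n}}+\frac mn\le3\sqrt{\frac{ms}{n}}.
\]
\end{proof}

The next lemma shows that the logarithm in Theorem \ref{thm:log} has a counterpart in the upper bound. We work over $\mathbb{C}$, which does not change the dimensions of the solution spaces.

\begin{Lemma}\label{lem:hyper}
Let $\cA$ be totally nonsymmetric, $q\ge3$ and $m\ge4q^5$. There is an integer $r\ge\log_4(q-1)$ with the following property. For a generic hyperplane $\Pi\subset\mathbb{C}^U$ through the origin, all tuples $(\varphi_i)_{i\in U}$ of polynomials on $\Pi$ satisfying
\begin{equation}\label{rel}
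\sum_{i\in U}\varphi_iy_i\,\theta_i|_\Pi=0
\end{equation}
are polynomial multiples of one tuple of forms of degree $r$.
\end{Lemma}
\begin{proof}
Take $U=[q]$. Let $E=\sum_jz_j\partial_j$, and let $\iota_E$ denote contraction with $E$. Contracting (\ref{rel}) gives $\sum_i\varphi_iy_i=0$. Hence the solutions of (\ref{rel}) do not change when $w_1,\ldots,w_q$ are divided by their greatest common divisor. We may thus assume that they are coprime forms of degree $d$. They are pairwise nonproportional, so $d\ge1$. None of them vanishes at a point $e_j$, so the $y_i$ are also coprime.

Define the $(q-2)$-forms
\[
\Omega_i=\frac{(-1)^i}{m+d}\,\iota_E\bigwedge_{j\ne i}\theta_j=\pm\bigwedge_{j\ne i,l}(\theta_j-\theta_l),
\]
where $l\ne i$ is arbitrary. They are rational differential forms on $\mathbb{P}^{q-1}$. They span the space of rational $(q-2)$-forms annihilated by $\iota_E$, which has dimension $q-1$, and their only linear relation is $\sum_i\Omega_i=0$. Choose a homogeneous rational function $h$ such that the coefficients of the forms
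\[
\Theta_i=\frac{h}{y_i}\,\Omega_i,\qquad i\in[q],
\]
are polynomials that, taken all together, have no common factor. Call their degree $r+1$.

\emph{Step 1: restriction to $\Pi$.} Since $\iota_E\Theta_i=0$, we have $\Theta_i|_\Pi=\chi_i\,\iota_E\mathrm{vol}_\Pi$, where $\mathrm{vol}_\Pi$ is a constant volume form and $\chi_i$ is a form of degree $r$. The $q$ forms $\theta_i|_\Pi$ have rank $q-1$. By Cramer's rule, $\chi$ spans the rational solutions of (\ref{rel}). We show that the $\chi_i$ are coprime, so that $\chi$ also generates the polynomial solutions.

If $\Theta_i(z)\ne0$, its kernel is a plane containing $z$. Its restriction to a hyperplane through $z$ vanishes exactly when the hyperplane contains this plane. Let $W(z)$ be the span of $z$ and all these planes. Then $z$ is a common zero of the $\chi_i$ on $\Pi$ if and only if $W(z)\subseteq\Pi$. We have $\dim W(z)=q\ge3$ outside a hypersurface, $\dim W(z)\ge2$ outside a set of codimension two, and $\dim W(z)\ge1$ everywhere. So the pairs $(z,\Pi)$ with $W(z)\subseteq\Pi$ have codimension at least three in the product of $\mathbb{P}^{q-1}$ and its dual. For generic $\Pi$, the common zeros of the $\chi_i$ therefore have codimension at least two in $\Pi$, as required.

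It remains to prove $4^r\ge q-1$, and we may assume $r<q$. The coprime tuple $y$ spans the relations among the $\Theta_i$. Cramer's rule gives $d+1\le(q-1)(r+1)$, so
\begin{equation}\label{dsmall}
d<q^2.
\end{equation}

\emph{Step 2: zeros and poles of $\Omega_i$.} Let $\pi_i$ be the product of the distinct irreducible forms whose multiplicities in the $w_j$, $j\ne i$, are not all equal. We claim that
\begin{equation}\label{prim}
\pi_i\prod_{j\ne i}z_j\cdot\Omega_i\quad\text{has coprime polynomial coefficients.}
\end{equation}
The coefficients are polynomials, because a wedge of logarithmic differentials has at most simple poles. We must show that they do not all vanish on an irreducible hypersurface $Y\subset\mathbb{P}^{q-1}$.

In the chart $z_i=1$ near $e_i$, the form $\theta_j-\theta_l$ is $m(\mathrm{d}z_j/z_j-\mathrm{d}z_l/z_l)$ plus a holomorphic form. So the coefficients of the form in (\ref{prim}) are the coordinates $z_j$, $j\ne i$, multiplied by units. Their common zero $e_i$ is isolated. Hence we need only consider $Y$ with $e_i\notin Y$.

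Let $\pi=0$ be the equation of $Y$, of degree $\delta$. The form $\prod_{j\ne i}y_j\cdot\Omega_i$ is a polynomial multiple of the one in (\ref{prim}) and has coefficients of degree $(q-1)d+1$. We may therefore assume $\delta\le qd$. Fix $l\ne i$, put $\tau=\pi/z_l^\delta$, and write $w_j=\tau^{\nu_j}v_j$, where $v_j$ is a form of degree $d$ not divisible by $\pi$. For $j\ne i,l$ put $t_j=z_j/z_l$. Then
\[
\theta_j-\theta_l=(\nu_j-\nu_l)\frac{\mathrm{d}\tau}{\tau}+\eta_j,\qquad \eta_j=\mathrm{d}\log(t_j^mv_j/v_l).
\]
It is enough to show that the $\eta_j|_Y$ are linearly independent. Indeed, if the $\nu_j$ with $j\ne i$ are all equal, then $\Omega_i$ is regular and nonzero along $Y$. Otherwise its residue $\sum_j\pm(\nu_j-\nu_l)\bigwedge_{j'\ne j}\eta_{j'}|_Y$ is nonzero, so it has a pole there.

Since $e_i\notin Y$, we can take $\pi$ monic in $z_i$. Then $\mathbb{C}[z]/(\pi)$ is a graded free module of rank $\delta$ over $\mathbb{C}[z_j:j\ne i]$, and the $t_j$ are a transcendence basis of $\mathbb{C}(Y)$. Take the lexicographic monomial valuation on $\mathbb{C}(t)$ with $\mathrm{val}(t_j)=e_j$, and extend it to $\mathbb{C}(Y)$ with values in $\mathbb{Q}^{q-2}$. For any form $v$ of degree $d$ that is nonzero on $Y$, the Cayley--Hamilton theorem shows that $X=v/z_l^d$ satisfies
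\[
X^\delta+c_1(t)X^{\delta-1}+\cdots+c_\delta(t)=0,\qquad \deg c_a\le ad.
\]
Two nonzero terms in this equation have the same value. The value of a nonzero $c_a$ is one of its exponent vectors, so $\|\mathrm{val}(X)\|_1\le2\delta d$. By (\ref{dsmall}),
\[
\big\|\mathrm{val}(t_j^mv_j/v_l)-me_j\big\|_1\le4\delta d\le4qd^2<m.
\]
These values are thus the rows of a strictly diagonally dominant matrix, and are linearly independent. So the functions $t_j^mv_j/v_l$ are algebraically independent on $Y$, and their logarithmic differentials are linearly independent. This proves (\ref{prim}).

\emph{Step 3: counting.} Since $\Theta_i$ is polynomial, (\ref{prim}) gives $h/y_i=p_i\prod_{j\ne i}z_j$ for a form $p_i$ divisible by $\pi_i$. The coefficients of $\Omega_i$ have degree $2-q$, so $\deg p_i=r$. In particular, $\pi_1$ has at most $r$ irreducible factors.

The product $p_iw_i=h/(z_1\cdots z_q)$ does not depend on $i$. Hence $p_2,\ldots,p_q$ are pairwise nonproportional, and every irreducible form not dividing $\pi_1$ has the same multiplicity in all of them. They are therefore distinguished by the multiplicities of the factors of $\pi_1$. These are at most $r$ nonnegative integers with sum at most $r$. Thus $q-1\le\binom{2r}{r}\le4^r$.
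\end{proof}

\begin{Proposition}\label{prop:high}
Let $\cA$ be a totally nonsymmetric positive tensor, and let $3\le q\le n$ and $m\ge4q^5$. With $\alpha=(n-1)/(m+n-1)$,
\[
\frac{\dim K(\cA)}{N(m,n)}\le\alpha^{n-q}+\alpha+(1-\alpha)^{\log_4(q-1)}.
\]
\end{Proposition}
\begin{proof}
Fix $U$ of size $q$, and take $r$ and $\Pi=\{t=0\}$ from Lemma \ref{lem:hyper}. Since $\Pi$ is generic, at a generic point of $\Pi$ all $w_i$ and $z_i$ are nonzero and the $\theta_i$ are a basis of the $1$-forms on $\mathbb{C}^U$.

Let $\gamma\ne0$, and choose $o$ with $\gamma_o>0$. By Lemma \ref{lem:graded}(ii), we may filter $V_\gamma$ by the power $t^a$ dividing $\psi_o$. The quotient for $a=0$ has dimension at most $N(k,q-1)$.

For $a\ge1$, (\ref{out}) gives $\Phi=t^a\Phi_a$ with $\Phi_a$ a form. The left side of (\ref{dphi}) is then $t^{a-1}(a\Phi_a\,\mathrm{d}t+O(t))$. So for $i\in U$ we have $\psi_i=z_it^{a-1}\varphi_i$, with $\varphi_i$ a form of degree $k-a$, and
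\[
\sum_{i\in U}\varphi_iy_i\theta_i=a\Phi_a\,\mathrm{d}t\qquad\text{at generic points of }\Pi.
\]
Thus $\varphi|_\Pi$ satisfies (\ref{rel}), and if it vanishes, then $t^{a+1}$ divides $\psi_o$. By Lemma \ref{lem:hyper}, the quotient for $a$ has dimension at most $N(k-a-r,q-1)$.

We sum over $a$ and $\gamma\ne0$, counting monomials in $n-1$ and in $n$ variables respectively, and add $\dim V_0\le N(m,q)$. Lemma \ref{lem:graded}(i) gives
\[
\dim L(\cA)\le N(m,q)+N(m,n-1)+N(m-r,n).
\]
Finally, $N(m,j-1)/N(m,j)\le\alpha$ for $2\le j\le n$, and $N(j-1,n)/N(j,n)\le1-\alpha$ for $0\le j\le m$. Dividing by $N(m,n)$ proves the proposition.
\end{proof}

For $m\ge3$ and $n\ge2$, let $\Gamma(m,n)$ be the maximum of $\dim K(\cA)/N(m,n)$ over all totally nonsymmetric positive tensors of order $m$ and dimension $n$. Theorem \ref{thm:largest} gives $\Gamma(m,n)<1$.

\begin{Theorem}\label{thm:threshold}
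Along any sequence of pairs $(m,n)$ with $m\ge3$ and $n\ge2$,
\[
\Gamma(m,n)\to1\qquad\text{if and only if}\qquad\frac{m}{n\log n}\to\infty.
\]
Moreover, $\Gamma(m,n)\to0$ if $m/n\to0$.
\end{Theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:log} and (\ref{ratio}). The last assertion is Theorem \ref{thm:low} with $s(\cA)=1$.

For necessity, suppose that $\Gamma\to1$ while $m\le Cn\log n$ along a subsequence. Since $\Gamma<1$ for each pair, $n\to\infty$ along this subsequence. We may also assume that $\alpha=(n-1)/(m+n-1)$ tends to a limit $\alpha_0$. If $\alpha_0=1$, then $m/n\to0$ and $\Gamma\to0$, a contradiction.

So $\alpha_0<1$, and $m\ge cn$ for some $c>0$. Take $q=\lfloor(m/4)^{1/5}\rfloor$. For large $n$ we have $3\le q\le n/2$ and $\log_4(q-1)\ge\frac18\log n$. Proposition \ref{prop:high} gives
\[
\Gamma(m,n)\le o(1)+\alpha+\exp\Big(-\frac{\alpha\log n}{8}\Big).
\]
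If $\alpha_0>0$, the right side tends to $\alpha_0<1$. If $\alpha_0=0$, we use $\alpha\log n\ge1/(2C)$ for large $n$, and the right side is at most $e^{-1/(16C)}+o(1)$. Both cases contradict $\Gamma\to1$.
\end{proof}

\section{Conclusions}

On a convex set of essentially nonnegative tensors with free diagonal and a weakly irreducible member, the dominant eigenvalue is convex exactly when one weight satisfies (\ref{bal}) for the whole set. The diagonal and the symmetric convexity theorems of \cite{zql} correspond to the smallest and the largest of the resulting cones. We have determined the weights of positive tensors over all orders. We have also shown that cones of totally nonsymmetric positive tensors can reach the dimension of the symmetric cone asymptotically precisely when $m/(n\log n)\to\infty$.

Two questions are left open. We do not list the weights that occur for a prescribed pair $(m,n)$. Nor do we know whether $\Gamma(m,n)\to0$ when $m/n$ tends to a positive constant and $n\to\infty$; our bounds only keep it away from $1$ there.

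\end{document}
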